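# Generalization of the Deep Tree-based Retriever: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree indexes allow deep recommendation models to serve large item sets. For their Deep Tree-based Retriever (DTR), Liu et al. bound the full softmax risk in terms of the empirical sampled softmax loss. We give a short proof of this bound for every depth, every tree size and every Lipschitz activation vanishing at zero. The proof pools the sampled user–node pairs of each level into one Rademacher sum. One second-moment estimate handles the attention unit, and one closure lemma handles all layers of the perceptron. For a fixed number of negatives, the resulting complexity term grows like the square root of the number of items, instead of its power 3/2. The printed statement needs two corrections, to a matrix norm convention and to a logarithmic coefficient. We show by counterexample that both are necessary.

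**Index Terms:** Tree-based Index; Sampled Softmax; Rademacher Complexity; Generalization Bound

## 1 Introduction

A recommender system must choose a few items from a very large corpus, and scoring every item with a neural network is too slow. Tree-based models [2] place the items at the leaves of a tree and score only the nodes visited by beam search. DTR [1] trains such a model with one softmax classification per level, using rectified labels and sampled negatives.

The main theorem of Liu et al. [1, Theorem 4] states that this training generalizes. Their proof peels the network layer by layer, splits its input into five Rademacher terms, derives a generalization bound for each tree level, and adds the results. Two of these steps need repair. The peeling uses a contraction inequality that can fail when the activation is not odd. The final summation puts a bound on $\log\sum_jN_j$ in the place of $\sum_j\log N_j$, where $N_j$ is the size of level $j$.

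We take a more direct route, with the following contributions:

- We replace the five input terms by one second-moment estimate, and apply concentration to the whole tree at once.
- We replace the peeling of the perceptron by a closure lemma in which depth does not appear. Its proof is elementary linear algebra, and it is the only step that is not routine.
- We obtain a sharper bound. It implies the printed inequality, with the same constants, under a mild lower bound on the score range. Without that condition, it implies the inequality with the summation corrected.

## 2 Related Work

We first review results on the model itself and then the sources of our tools.

### 2.1 Generalization of Tree-based Retrieval

The closest work is [1], from which we take the statement, the bias estimates of Lemma 4, and the device of grouping Rademacher signs by node. Zhang et al. [4] give Rademacher bounds for tree retrievers under beam search. Chen et al. [5] relate the generalization of sampled softmax to the KL divergence of the sampler. We know of no other proof of the DTR bound.

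### 2.2 Contraction and Network Depth

Repeated use of the Ledoux–Talagrand inequality [6] costs a factor exponential in the depth $L$ [7]. Golowich et al. [8] reduce this to $\sqrt L$, a dependence also present in the bounds of Nakhleh and Nowak [10]. Sellke [9] removes it for Frobenius-bounded ReLU networks whose operator norms force the output range to decay. Our Lemma 1 also charges a cost to a shrinking range, but assumes no decay. We have not found it in the literature. Lemma 6 adapts Maurer's proof of vector contraction [11], and the lower-tail estimate used for Lemma 3 is from [12].

### 2.3 Functions on a Slice of the Cube

The proof of Lemma 1 uses the bracket matching of Greene and Kleitman [13]. Its first step is a version of classical facts on null designs [14], products of differences [15] and ballot bases [16]. We prove the form that we need.

## 3 Preliminaries

### 3.1 Problem Definition and Notation

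User–item pairs $(u,y)$ are drawn from a distribution on $\mathcal U\times\mathcal Y$, with $|\mathcal Y|\ge2$. Under an expectation, $\sigma$ is a family of independent uniform signs. A *contraction* is a 1-Lipschitz map $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$. It acts on vectors coordinatewise.

We write $\|W\|$ for the largest $\ell_1$ norm of a row of $W$. This is the norm used in the proofs of [1]. The notation section of [1] specifies the largest column sum, for which the theorem is false (Proposition 1).

### 3.2 Tree-based Model

#### 3.2.1 Tree Index

Each node has at most $B\ge2$ children. The items are the leaves, and all lie at level $H=\lceil\log_B|\mathcal Y|\rceil$. The size $N_j$ of level $j$ therefore satisfies $B^{j-1}<|\mathcal Y|/B^{H-j}\le N_j\le B^j$. Put $\tau=\sqrt{(2B-1)|\mathcal Y|/(B-1)}>2$. Since $B^{H-1}\le|\mathcal Y|-1$,

$$2\le N_1<\dots<N_H,\qquad \sum_{j=1}^HN_j\le\frac{B(|\mathcal Y|-2)}{B-1}+|\mathcal Y|\le\tau^2-2.\tag{1}$$

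#### 3.2.2 Preference Model

The model is a variant of DIN [3]. A user $u$ has feature vectors $a_1^{(u)},\dots,a_K^{(u)}\in\mathbb R^d$ of Euclidean norm at most $B_a$. A node $n$ has a trainable embedding $w_n\in\mathbb R^d$. Given a partition $T_1,\dots,T_{K'}$ of $\{1,\dots,K\}$, set

$$\omega_k(u,n)=\phi\big(W_w^{(2)}\phi(W_w^{(1)}[a_k^{(u)};a_k^{(u)}\odot w_n;w_n])\big)\in\mathbb R,\qquad z_t=\sum_{k\in T_t}\omega_k(u,n)a_k^{(u)},$$

$$f(u,n)=W_L\phi\big(W_{L-1}\cdots\phi(W_1[z_1;\dots;z_{K'};w_n])\big).$$

The activation $\phi$ is $c_\phi$-Lipschitz with $\phi(0)=0$. The class $\mathcal M$ is defined by $\|w_n\|_2\le B_0$, $\|W_l\|\le B_1$ and $\|W_w^{(l)}\|\le B_2$. Its members are assumed to satisfy $|f|\le B_{\mathcal M}$. All these constants are positive. We abbreviate

$$B_{w_1}=c_\phi^2B_2^2B_a^2,\qquad B_{w_2}=c_\phi^2B_2^2B_0(B_a^2+B_a),$$

$$\Lambda=c_\phi^{L-1}B_1^L,\qquad C=\Lambda(B_0+KB_{w_1}+KB_{w_2}\tau).$$

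#### 3.2.3 Training Loss

Let $n^j$ be the ancestor of $y$ at level $j$, and let $P_f^j$ be the softmax of $f(u,\cdot)$ on that level. A list $\mathcal I^j$ of $M$ nodes is drawn i.i.d. from a distribution $Q^j$ on the level, which may depend on $(u,y)$. The full and sampled losses are

$$\ell_f^j=-\log P_f^j(n^j),\qquad \hat\ell_f^j=\log\Big(1+\frac1M\sum_{n\in\mathcal I^j}\frac{e^{f(u,n)-f(u,n^j)}}{Q^j(n)}\Big).$$

The true and estimated rectified labels $\bar z_j^*,\bar z_j\in\{0,1\}$ are functions of $(u,y)$. They indicate whether $y$ is the most probable item below $n^j$, under the true and estimated conditional probabilities respectively. As in [1], we assume $\mathbb E\sum_j|\bar z_j-\bar z_j^*|\le g(\epsilon)$. Define

$$\widetilde{\mathcal L}_f^*=\sum_{j=1}^H\bar z_j^*\ell_f^j,\qquad \widehat{\mathcal L}_f=\sum_{j=1}^H\bar z_j\hat\ell_f^j.$$

The sample consists of $m$ independent copies $Z_i$ of $(u,y,\mathcal I^1,\dots,\mathcal I^H)$, and $\mathbb E_m$ denotes the average over it. The tree, the label functions and the samplers are fixed before the sample is drawn, as the i.i.d. argument of [1] also requires.

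## 4 Generalization Analysis

We bound the complexity of the preference model, deduce that the sampled loss generalizes, and then account for the two biases. The proofs are in Appendix A.

### 4.1 Generalization Bound of Sampled Loss

Up to scaling, a perceptron only takes convex combinations and applies contractions. The first lemma bounds the effect of any number of these operations.

**Lemma 1 (Closure).** *Let $A\subseteq[-R,R]^s$ be nonempty. Let $\bar A$ be the smallest convex set that contains $A$ and is mapped into itself by every contraction. Then*

$$\mathbb E\sup_{v\in\bar A}\langle\sigma,v\rangle\le\mathbb E\sup_{v\in A}|\langle\sigma,v\rangle|+4R\sqrt s.$$

**Lemma 2 (Rademacher Complexity of DIN).** *For any pairs $(u_1,n_1),\dots,(u_s,n_s)$ involving at most $N$ distinct nodes,*

$$\mathbb E\sup_{f\in\mathcal M}\sum_{i=1}^s\sigma_if(u_i,n_i)\le\Gamma(N)\sqrt s,$$

*where $\Gamma(N)=\Lambda\big[(\sqrt N+4)B_0+6KB_{w_1}+(2\sqrt N+4)KB_{w_2}\big]$.*

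The weights $1/Q^j(n)$ can make the sampled loss arbitrarily large. However, it always stays within $2HB_{\mathcal M}$ of its value at $f=0$, and this suffices for concentration.

**Lemma 3.** *Let $M_j=\min(M,N_j-1)$ and $\Sigma=\sum_{j=1}^H\log(N_j+2)$. With probability at least $1-\delta$, every $f\in\mathcal M$ satisfies*

$$\mathbb E\widehat{\mathcal L}_f-\mathbb E_m\widehat{\mathcal L}_f\le\frac2{\sqrt m}\sum_{j=1}^H\big(1+\sqrt{M_j}\big)\Gamma(N_j)+(\Sigma+2HB_{\mathcal M})\sqrt{\frac{2\log(2/\delta)}m}.\tag{2}$$

### 4.2 Sampling Bias and Probability Estimation Error

**Lemma 4.** *Every $f\in\mathcal M$ satisfies*

$$\mathbb E\widetilde{\mathcal L}_f^*\le\mathbb E\widehat{\mathcal L}_f+g(\epsilon)(2B_{\mathcal M}+\log|\mathcal Y|)+\sum_{j=1}^H\mathbb E\,D_{KL}(Q^j\|P_f^j).$$

### 4.3 Generalization Bound of DTR

Adding Lemmas 3 and 4 and enlarging the constants gives the main result.

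**Theorem 1.** *With probability at least $1-\delta$, every $f\in\mathcal M$ satisfies*

$$\begin{aligned}\mathbb E\widetilde{\mathcal L}_f^*\le{}&\mathbb E_m\widehat{\mathcal L}_f+g(\epsilon)(2B_{\mathcal M}+\log|\mathcal Y|)+\sum_{j=1}^H\mathbb E\,D_{KL}(Q^j\|P_f^j)\\&+\frac{8\tau^2C}{\sqrt m}+(\beta+8HB_{\mathcal M})\sqrt{\frac{2\log(4/\delta)}m},\end{aligned}\tag{3}$$

*where $\beta=4\sum_j\log N_j$. If $B_{\mathcal M}\ge\frac16\log\tau$, one may take $\beta=8\log\tau$.*

With $\beta=8\log\tau$, Eq. (3) is the inequality printed in [1]. The value $4\sum_j\log N_j$ is the sum of the per-level coefficients in [1]. The condition on $B_{\mathcal M}$ is mild: for up to a billion items, $B_{\mathcal M}\ge2$ suffices.

The last two terms of Eq. (3) can always be replaced by the right side of Eq. (2). Since $\sum_j\sqrt{N_j}=O(\tau)$, this lowers the complexity term from order $\tau^3/\sqrt m$ to order $\tau\sqrt{M/m}$.

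Neither departure from the printed statement can be avoided.

**Proposition 1.** *(i) With $\beta=8\log\tau$, the conclusion of Theorem 1 can fail when $B_{\mathcal M}=\frac1{50}\log\tau$. (ii) If $\|W\|$ denotes the largest column sum, the conclusion can fail for both values of $\beta$, even when $B_{\mathcal M}\ge\frac16\log\tau$.*

## 5 Conclusion

The generalization bound of DTR follows from one pooled complexity estimate, concentration around the zero model, and Jensen's inequality. The argument covers non-odd activations such as ReLU at every depth and improves the dependence on the number of items. It does not cover a tree or sampler fitted to the same training sample, which remains to be analyzed.

## References

[1] Z. Liu, J. Zhang, D. Lian, C. Feng, J. Wang, and E. Chen, "Learning deep tree-based retriever for efficient recommendation: Theory and method," arXiv:2408.11345.

[2] H. Zhu et al., "Learning tree-based deep model for recommender systems," *KDD*, 2018.

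[3] G. Zhou et al., "Deep interest network for click-through rate prediction," *KDD*, 2018.

[4] J. Zhang, Z. Liu, D. Lian, and E. Chen, "Generalization error bounds for two-stage recommender systems with tree structure," *NeurIPS*, 2024.

[5] J. Chen, J. Zhang, X. Huang, Y. Yang, D. Lian, and E. Chen, "Adaptive sampled softmax with inverted multi-index: Methods, theory and applications," arXiv:2501.08563.

[6] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[7] B. Neyshabur, R. Tomioka, and N. Srebro, "Norm-based capacity control in neural networks," *COLT*, 2015.

[8] N. Golowich, A. Rakhlin, and O. Shamir, "Size-independent sample complexity of neural networks," *COLT*, 2018.

[9] M. Sellke, "On size-independent sample complexity of ReLU networks," arXiv:2306.01992.

[10] J. Nakhleh and R. D. Nowak, "Deep neural variation spaces: A unifying perspective on depth and complexity," arXiv:2607.05546.

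[11] A. Maurer, "A vector-contraction inequality for Rademacher complexities," *ALT*, 2016.

[12] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, vol. 4, 2003.

[13] C. Greene and D. J. Kleitman, "Strong versions of Sperner's theorem," *J. Combin. Theory Ser. A*, vol. 20, 1976.

[14] J. E. Graver and W. B. Jurkat, "The module structure of integral designs," *J. Combin. Theory Ser. A*, vol. 15, 1973.

[15] Y. Filmus, "Orthogonal basis for functions over a slice of the Boolean hypercube," arXiv:1406.0142.

[16] R. P. Anstee, L. Rónyai, and A. Sali, "Shattering news," *Graphs Combin.*, vol. 18, 2002.

[17] M. Mohri, A. Rostamizadeh, and A. Talwalkar, *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

## Appendix A: Proofs of Lemmas, Theorem, and Proposition

### A.1 Proof of Lemma 1

The idea is to bound $\langle\sigma,v\rangle$ by a convex function of $v$ that no contraction increases. The model for such a function is a matching cost $\sum|v_i-v_{i'}|$.

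Fix a slice $\Omega$, the set of sign vectors with $s_+$ pluses and $s_-$ minuses.

**Step 1: a basis of matchings.** Choose an ordering of the coordinates. Read $\sigma\in\Omega$ as a word, with $+$ an opening bracket and $-$ a closing bracket. Let $k(\sigma)$ be the number of matched pairs. The unmatched symbols read $-\cdots-+\cdots+$, and no pair encloses one of them.

For a set $J$ of matched pairs, let $\sigma^J$ be $\sigma$ with those pairs swapped, and put

$$b_\sigma=\sum_J(-1)^{|J|}\mathbf 1_{\{\sigma^J\}}\in\mathbb R^\Omega.$$

In lexicographic order with $+>-$, the largest point in the support of $b_\sigma$ is $\sigma$. Hence the $b_\sigma$ form a basis.

Let $V_k\subseteq\mathbb R^\Omega$ be the orthogonal complement of the functions that depend on fewer than $k$ coordinates. This space does not depend on the ordering. We claim that

$$V_k=\operatorname{span}\{b_\sigma:k(\sigma)\ge k\}.\tag{4}$$

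If $k(\sigma)\ge k$, any set of fewer than $k$ coordinates misses some matched pair. Swapping that pair cancels the terms of the inner product, so $b_\sigma\in V_k$.

Conversely, let $\sigma$ be the largest point in the support of a nonzero $F\in V_k$. Cut $\sigma$ after its last unmatched minus, or at the start if there is none. Let $I$ consist of the pluses before the cut and the minuses after it, so that $|I|=k(\sigma)$. Any other point of $\Omega$ agreeing with $\sigma$ on $I$ moves some pluses from after the cut to before it, and is therefore larger. Thus

$$\sum_{\rho:\,\rho_I=\sigma_I}F(\rho)=F(\sigma)\ne0,$$

which forces $k(\sigma)\ge k$. Subtracting $F(\sigma)b_\sigma$ and repeating proves Eq. (4).

**Step 2: a convex function that contractions do not increase.** Fix a nonzero $F\in V_k$ and put

$$h(v)=\max_{\rho\in\operatorname{supp}F}\langle\rho,v\rangle,\qquad \mu(v)=\max(0,v_1,\dots,v_s),\qquad \operatorname{osc}(v)=\mu(v)+\mu(-v).$$

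For a contraction $\psi$ and $x=\psi(v)-v$, we claim that

$$h(\psi(v))\le h(v)+(s_+-k)\mu(x)+(s_--k)\mu(-x).\tag{5}$$

Order the coordinates so that $v$ is nonincreasing, and expand $F$ by Eq. (4). Among the $\sigma$ that occur, take the lexicographically largest maximizer of $\langle\sigma,v\rangle$. Swaps move down in this order and do not increase $\langle\cdot,v\rangle$, so no other term cancels $F$ at that point. Hence $\langle\sigma,v\rangle\le h(v)$ for every $\sigma$ that occurs.

Each $\rho\in\operatorname{supp}F$ equals $\sigma^J$ for such a $\sigma$. A matched pair $\{i,i'\}$ contributes exactly $|v_i-v_{i'}|$ to $\langle\sigma,v\rangle$, and at most that to $\langle\rho,\psi(v)\rangle$. An unmatched coordinate contributes an extra $\sigma_ix_i$. At most $s_+-k$ pluses and $s_--k$ minuses are unmatched, so Eq. (5) follows.

Now put $r=s-2k$ and define the even convex function

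$$\nu(v)=\tfrac12\big(h(v)+h(-v)\big)+r\operatorname{osc}(v).$$

Eq. (5) for the vector $-v$ and the contraction $-\mathrm{id}$ gives $h(v)\le h(-v)+2r\operatorname{osc}(v)$. Thus $h\le\nu$. Averaging Eq. (5) with its instance for $-v$ and $t\mapsto-\psi(-t)$ gives

$$\nu(\psi(v))-\nu(v)\le r\big[\tfrac12\operatorname{osc}(v-\psi(v))+\operatorname{osc}(\psi(v))-\operatorname{osc}(v)\big].\tag{6}$$

Both maps $\mathrm{id}\pm\psi$ are nondecreasing and fix $0$. So the two numbers $\operatorname{osc}(v\pm\psi(v))$ sum to $2\operatorname{osc}(v)$. The larger is at least $2\operatorname{osc}(\psi(v))$, because $2\psi$ is the difference of these two nondecreasing maps. The bracket in Eq. (6) is therefore nonpositive for $\psi$ or for $-\psi$. Since $\nu$ is even, $\nu(\psi(v))\le\nu(v)$ in either case.

It follows that $\sup_{\bar A}h\le\sup_{\bar A}\nu=\sup_A\nu$. With $\alpha(\rho)=\sup_{v\in A}|\langle\rho,v\rangle|$ and $\bar\alpha(\rho)=\sup_{v\in\bar A}\langle\rho,v\rangle$, this yields

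$$\max_{\operatorname{supp}F}\bar\alpha\le\max_{\operatorname{supp}F}\alpha+2R(s-2k).\tag{7}$$

**Step 3: averaging.** Return to the natural ordering of coordinates, and list the $b_\sigma$ by nonincreasing $k(\sigma)$. Sort $\Omega$ by nondecreasing $\alpha$, and call the last point of a function's support its pivot. Gaussian elimination, subtracting only earlier vectors from later ones, gives a basis $F_\sigma\in V_{k(\sigma)}$ with distinct pivots. Therefore

$$\sum_\sigma\max_{\operatorname{supp}F_\sigma}\alpha=\sum_\rho\alpha(\rho).$$

The matrix $(F_\sigma(\rho))$ has nonzero determinant, so some permutation $\pi$ of $\Omega$ satisfies $\pi(\sigma)\in\operatorname{supp}F_\sigma$ for all $\sigma$. Summing Eq. (7) over the basis and then over the slices gives

$$\mathbb E\bar\alpha\le\mathbb E\alpha+2R\,\mathbb E[s-2k(\sigma)].$$

Let $S_i=\sigma_1+\dots+\sigma_i$. There are $\max_{0\le i\le s}(-S_i)$ unmatched minuses, and the number of unmatched pluses exceeds this by $S_s$. By the reflection principle,

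$$\mathbb E[s-2k(\sigma)]=2\,\mathbb E\max_{0\le i\le s}S_i\le2\,\mathbb E|S_s|\le2\sqrt s.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Let $A\subseteq\mathbb R^s$ contain the values, on the $s$ pairs, of each coordinate of $[z_1;\dots;z_{K'};w_n]$, for all admissible parameters. Since $|\omega_k|\le c_\phi^2B_2^2(B_a+B_0B_a+B_0)$, we may take $R=B_0+KB_{w_1}+KB_{w_2}$.

The set $\bar A$ is convex and symmetric, and $t\mapsto\phi(\lambda t)/(c_\phi\lambda)$ is a contraction for each $\lambda>0$. Hence $(f(u_i,n_i))_i\in\Lambda\bar A$ for all $f\in\mathcal M$. By Lemma 1, it suffices to prove

$$\mathbb E\sup_{v\in A}|\langle\sigma,v\rangle|\le\sqrt s\,\big[\sqrt NB_0+2K(B_{w_1}+\sqrt NB_{w_2})\big].\tag{8}$$

For real numbers $\xi_i$, grouping by node and applying Cauchy–Schwarz gives

$$\mathbb E\sup_{w,l}\Big(\sum_i\sigma_i\xi_iw_{n_i,l}\Big)^2\le NB_0^2\sum_n\mathbb E\Big(\sum_{i:n_i=n}\sigma_i\xi_i\Big)^2=NB_0^2\sum_i\xi_i^2.\tag{9}$$

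With $\xi_i=1$, this shows that the coordinates of $w_n$ contribute at most $B_0\sqrt{Ns}$ to Eq. (8).

For the other coordinates, fix $k$ and write $a_i=a_k^{(u_i)}$. For $T\subseteq\mathbb R^s$, define

$$E_l(T)=\mathbb E\sup_{t\in T}\Big(\sum_i\sigma_ia_{il}t_i\Big)^2.$$

Taking linear combinations of $\ell_1$ weight at most $B_2$ multiplies $E_l$ by at most $B_2^2$. Applying $\phi$ multiplies it by at most $2c_\phi^2$, by Lemma 5.

Let $T_0$ contain the values of all coordinates of $[a_i;a_i\odot w_{n_i};w_{n_i}]$, for all admissible $w$. Treat the three blocks separately. In the first two, bound the supremum over coordinates by a sum, and in the last two use Eq. (9). This gives

$$E_l(T_0)\le(B_a^2+NB_0^2B_a^2+NB_0^2)\sum_ia_{il}^2.$$

The attention unit has two layers. Taking the supremum over its parameters and over $l$, we obtain

$$\mathbb E\sup\Big(\sum_i\sigma_ia_{il}\,\omega_k(u_i,n_i)\Big)^2\le4c_\phi^4B_2^4\sum_lE_l(T_0)\le4s\big(B_{w_1}+\sqrt NB_{w_2}\big)^2.$$

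Taking square roots and summing over $k$ proves Eq. (8). $\blacksquare$

*Remark.* For odd $\phi$, Lemma 1 can be skipped. Each layer's class is then symmetric, so ordinary contraction passes through the perceptron without loss. The peeling in [1] assumes the same for every $\phi$, but this fails in general. If $T$ consists of the three cyclic shifts of $(1,-1,0)$, then $\phi=|\cdot|$ raises $\mathbb E\max_{t\in T}|\langle\sigma,t\rangle|$ from $3/2$ to $2$.

### A.3 Proof of Lemma 3

Write $\widehat{\mathcal L}_f=X+D_f$, where $X\ge0$ is the sampled loss of the zero function.

**The term $X$.** The variable $1+e^{\hat\ell_0^j}$ is at least $3$ and has mean at most $N_j+2$. Since $\log^2$ is concave on $[3,\infty)$, we get $\mathbb E(\hat\ell_0^j)^2\le\log^2(N_j+2)$. Minkowski's inequality then gives $\mathbb EX^2\le\Sigma^2$.

From $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we obtain $\mathbb Ee^{\lambda(\mathbb EX-X)}\le e^{\lambda^2\Sigma^2/2}$ for $\lambda\ge0$. By Chernoff's bound, with probability at least $1-\delta/2$,

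$$\mathbb EX-\mathbb E_mX\le\Sigma\sqrt{2\log(2/\delta)/m}.$$

**The term $D_f$.** We have $|D_f|\le2HB_{\mathcal M}$. By Lemma 7, with probability at least $1-\delta/2$, all $f\in\mathcal M$ satisfy

$$\mathbb ED_f-\mathbb E_mD_f\le\frac2m\,\mathbb E\sup_{f'\in\mathcal M}\sum_i\sigma_iD_{f'}(Z_i)+2HB_{\mathcal M}\sqrt{2\log(2/\delta)/m}.$$

Condition on the sample, split the supremum over the levels, and discard terms that do not depend on the model. Each remaining term of level $j$ has the form

$$\log\big(\gamma_i+e^{\lambda_i(f)-f(u_i,n_i^j)}\big),\qquad\lambda_i(f)=\log\sum_{n\in J_i}\gamma_{in}e^{f(u_i,n)}.$$

Here $n_i^j$ is the positive node of instance $i$, and $J_i$ is the set of other nodes drawn, so $|J_i|\le M_j$. The positive coefficients $\gamma_i,\gamma_{in}$ do not depend on $f$.

The map $t\mapsto\log(\gamma_i+e^t)$ is 1-Lipschitz, and $\lambda_i$ is 1-Lipschitz in the maximum norm of the scores. Apply Lemma 6 to the first map, split the supremum, and apply Lemma 6 to $\lambda_i$. Level $j$ then contributes at most

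$$\mathbb E\sup_f\sum_i\sigma_if(u_i,n_i^j)+\mathbb E\sup_f\sum_i\sum_{n\in J_i}\sigma_{in}f(u_i,n)\le\Gamma(N_j)\big(\sqrt m+\sqrt{mM_j}\big),$$

by Lemma 2. A union bound over the two events gives Eq. (2). $\blacksquare$

### A.4 Proof of Lemma 4

Dropping a positive term and using Jensen's inequality gives

$$\ell_f^j-\hat\ell_f^j=-\log\Big(P_f^j(n^j)+\frac1M\sum_{n\in\mathcal I^j}\frac{P_f^j(n)}{Q^j(n)}\Big)\le\frac1M\sum_{n\in\mathcal I^j}\log\frac{Q^j(n)}{P_f^j(n)}.$$

Given $(u,y)$, the right side has mean $D_{KL}(Q^j\|P_f^j)\ge0$. Since $0\le\ell_f^j\le2B_{\mathcal M}+\log|\mathcal Y|$,

$$\bar z_j^*\ell_f^j\le\bar z_j\hat\ell_f^j+\bar z_j(\ell_f^j-\hat\ell_f^j)+|\bar z_j^*-\bar z_j|\,(2B_{\mathcal M}+\log|\mathcal Y|).$$

Take expectations and sum over $j$. $\blacksquare$

### A.5 Proof of Theorem 1

By Lemmas 3 and 4, it remains to compare the constants in Eqs. (2) and (3).

Since $\tau>2$, we have $(1+\sqrt{M_j})\Gamma(N_j)\le C\kappa(N_j)$, where

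$$\kappa(N)=\big(1+\sqrt{N-1}\big)\big(4+\max(2,\sqrt N)\big).$$

For $N\ge5$, we have $\kappa(N)\le\sqrt{2N}(4+\sqrt N)\le4N$. For $N=2,3,4$, the excess $\kappa(N)-4N$ is at most $4,3,1$ respectively. The $N_j$ are distinct, so Eq. (1) gives

$$\sum_j\kappa(N_j)\le4\sum_jN_j+8\le4\tau^2.$$

This yields the term $8\tau^2C/\sqrt m$.

Next, $N_j+2\le N_j^2$ gives $\Sigma\le2\sum_j\log N_j$, which proves the first assertion. For the second, use $B^{H-1}\le\tau^2$ and $N_H+2\le\tau^2$ to get

$$\Sigma\le\sum_{j=1}^{H-1}(j\log B+2B^{-j})+2\log\tau\le H\log\tau+2+2\log\tau\le(H+5)\log\tau.$$

If $\log\tau\le6B_{\mathcal M}$, then $\Sigma+2HB_{\mathcal M}\le8\log\tau+8HB_{\mathcal M}$. $\blacksquare$

### A.6 Proof of Proposition 1

Both examples have one user and take $Q^j$ uniform on the negative nodes. The labels are exact, so $g(\epsilon)$ can be made negligible.

(i) Let $B=2$ and $|\mathcal Y|=2^H$. Choose $B_1$ small enough that $B_{\mathcal M}=\frac1{50}\log\tau$ bounds the class. Give two sibling items the probabilities $2/3$ and $1/3$. The first has label $1$ at every level, and the second only at level $H$.

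For $f=0$, both losses at level $j$ equal $j\log2$, and the KL terms sum to at most $2$. The left side of Eq. (3) is at least $\frac13H^2\log2$.

Take $\delta=4^{-m}$. With probability $3^{-m}>\delta$, only the second item is observed. For large $m$, the right side is then at most

$$H\log2+3+2(8\log\tau+8HB_{\mathcal M})=0.16\,H^2\log2+O(H).$$

For large $H$, this is smaller than the left side.

(ii) Let $H=L=M=1$ and $B=|\mathcal Y|=N=m^3$, with $y$ uniform and all user features zero. Set $B_0=B_a=d^{-1/2}$ and $B_1=B_2=c_\phi=1$. Then $|f|\le\|w_n\|_1\le1$, so we may take $B_{\mathcal M}=\max(1,\frac16\log\tau)$.

The all-ones row $W_1$ has largest column sum $1$. Put $w_n=(1/d,\dots,1/d)$ for the observed items and $w_n=0$ otherwise. The resulting $f$ is the indicator of the observed items.

Its risk is at least $\log N$, and its KL term is at most $\log\frac{N+2m}{N-1}=o(1)$. With probability $1-o(1)$, no sampled negative is an observed item. The empirical loss is then $\log(1+(N-1)/e)=\log N-1+o(1)$.

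Take $\delta=1/2$, then $m$ large, then $d$ large. The last two terms of Eq. (3) become arbitrarily small, so the inequality fails. $\blacksquare$

## Appendix B: Auxiliary Lemmas

**Lemma 5.** *For bounded $T\subseteq\mathbb R^s$ and real numbers $\xi_i$,*

$$\mathbb E\sup_{t\in T}\Big(\sum_i\sigma_i\xi_i\phi(t_i)\Big)^2\le2c_\phi^2\,\mathbb E\sup_{t\in T}\Big(\sum_i\sigma_i\xi_it_i\Big)^2.$$

*Proof.* For contractions $\psi_i$, a bounded set of vectors $x$, and convex nondecreasing $G$, Ledoux and Talagrand [6, proof of Theorem 4.12] show that

$$\mathbb E\,G\Big(\sup_x\sum_i\sigma_i\psi_i(x_i)\Big)\le\mathbb E\,G\Big(\sup_x\sum_i\sigma_ix_i\Big).$$

Omit the indices with $\xi_i=0$. Take $x_i=c_\phi\xi_it_i$, $\psi_i(x)=\pm\xi_i\phi(x/(c_\phi\xi_i))$ and $G(x)=\max(x,0)^2$. Add the inequalities for the two signs. $\blacksquare$

**Lemma 6.** *Let $\alpha_i$ and $\beta_{ik}$ be finitely many bounded functions of a parameter $\theta$. Suppose that $|\alpha_i(\theta)-\alpha_i(\theta')|\le\max_k|\beta_{ik}(\theta)-\beta_{ik}(\theta')|$ for all $i,\theta,\theta'$. Then*

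$$\mathbb E\sup_\theta\sum_i\sigma_i\alpha_i(\theta)\le\mathbb E\sup_\theta\sum_{i,k}\sigma_{ik}\beta_{ik}(\theta).$$

*Proof.* We replace $\sigma_i\alpha_i$ by $Y=\sum_k\sigma_{ik}\beta_{ik}$ for one $i$ at a time. Condition on the other signs, and let $\zeta$ be the sum of the other terms. Jensen's inequality gives $\max_k|x_k|\le\mathbb E|\sum_k\sigma_kx_k|$, so

$$\begin{aligned}2\,\mathbb E\sup_\theta(\zeta+\sigma_i\alpha_i)&=\sup_{\theta,\theta'}\big[\zeta(\theta)+\zeta(\theta')+\alpha_i(\theta)-\alpha_i(\theta')\big]\\&\le\mathbb E\sup_{\theta,\theta'}\big[\zeta(\theta)+\zeta(\theta')+|Y(\theta)-Y(\theta')|\big].\end{aligned}$$

By symmetry in $\theta$ and $\theta'$, the absolute value can be dropped. Since $Y$ and $-Y$ have the same law, the right side equals $2\,\mathbb E\sup_\theta(\zeta+Y)$. $\blacksquare$

**Lemma 7 ([17, Theorem 3.3], rescaled).** *Let $\mathcal D$ be a class of functions with values in a fixed interval of length $b$, and let $Z_1,\dots,Z_m$ be i.i.d. With probability at least $1-\delta$, every $D\in\mathcal D$ satisfies*

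$$\mathbb ED-\mathbb E_mD\le\frac2m\,\mathbb E_{Z,\sigma}\sup_{D'\in\mathcal D}\sum_i\sigma_iD'(Z_i)+b\sqrt{\frac{\log(1/\delta)}{2m}}.$$
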